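# A Converse to the Uniqueness Theorem for Robust Nash Equilibria in Games with Three or More Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-leader-follower game under uncertainty, each leader guards against the worst follower response that it considers possible. For quadratic leaders with a positive definite coefficient matrix, Hu and Fukushima proved that the robust equilibrium is unique when the follower solves a strictly convex, equality-constrained quadratic program with an uncertain linear term. Their uncertainty is *additive*: the possible responses form a fixed set, translated linearly by the leaders' aggregate action. We allow this set to be any continuous compact-valued mapping of the aggregate and ask when uniqueness holds for all leader data. With three or more leaders, we show that additivity, up to convex hulls, is necessary. It remains necessary when the leaders interact only through the follower, provided that the responses grow at most linearly and depend on more than one linear form of the aggregate. If three leaders share a nonadditive mapping, then either existence fails for some data, or computing an approximate equilibrium against independent copies of the follower is PPAD-hard. Two leaders are exceptional: for them, uniqueness extends to an ellipsoidal model with up to 75% uncertainty in the follower's inverse Hessian.

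**Key words.** robust Nash equilibrium, multi-leader-follower game, uniqueness, monotone mapping, PPAD

**AMS subject classifications.** 91A10, 91A65, 90C33, 68Q17

## 1. Introduction.

Many markets contain a few participants who move first and an operator who reacts to their decisions. The multi-leader-follower game models this situation. In practice the leaders seldom know the follower's problem exactly, and robust optimization suggests that each should plan for the least favorable response. It is then important to know which kinds of uncertainty can be admitted while the model still predicts a single outcome.

Worst-case equilibria of noncooperative games were introduced by Aghassi and Bertsimas [1] and by Hayashi, Yamashita, and Fukushima [8]. Nishimura, Hayashi, and Fukushima [15] gave sufficient conditions for their uniqueness. Building on [10], Hu and Fukushima [11] defined the robust leader-follower (L/F) Nash equilibrium. They proved existence under a convexity assumption, and uniqueness for quadratic games in which the follower has only equality constraints and only the linear term of its objective is uncertain. Their proof is written for two leaders, and they note that it extends to more. Later methods for more general followers are reviewed by Hori, Okuno, and Fukuda [9].

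Negative results are known for particular models. Crespi, Radi, and Rocca [4] found multiple equilibria in a robust Cournot duopoly, and Bhaskar et al. [2] found them in atomic splittable routing games. Carvalho et al. [3] and Kapron and Samieefar [12] proved hardness results for classes of games among leaders.

The work closest to ours concerns scalar prices without uncertainty. Harks [7] characterized the resource costs that guarantee monotonicity and uniqueness in atomic splittable congestion games. Hajiaghayi and Mahdavi [6] determined the polynomial degrees at which network Cournot competition becomes PPAD-hard, by constructing a hard demand curve at each critical degree. Quantities are nonnegative in both papers, and some nonlinear prices remain admissible.

In this paper, we keep the leaders of [11], whose actions on the follower may have either sign, and drop the quadratic model of the follower. A leader's *anticipation* is an arbitrary continuous mapping from the aggregate action to a compact set of responses. This covers uncertain Hessians, inequality constraints, and nonquadratic objectives. We obtain the following results.

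1. With at least three leaders, uniqueness for all leader data forces every anticipation to be additive (Theorem 4.3). If the true follower is that of [11], and the anticipated sets are feasible and contain the true response, we recover exactly the uncertainty model of [11] (Corollary 4.4).
2. For a common anticipation, it suffices to test arbitrarily small actions, provided that the number of leaders is unrestricted (Theorem 4.5).
3. With at least three leaders, it also suffices to test games without direct interaction between leaders, provided that the anticipations grow at most linearly and two of them depend on more than one linear form (Theorem 4.6).
4. For three leaders, every common nonadditive anticipation that guarantees existence leads to a PPAD-hard problem when the follower is replicated (Theorem 5.1).
5. With two leaders, uniqueness for all data forces differentiability and a mirror symmetry (Theorem 4.7), but it does not force additivity (Proposition 5.2).

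Unlike the earlier counterexamples and hardness results, these statements apply to every anticipation outside the additive class, subject to the stated hypotheses. They concern guarantees over all leader data. An individual game with nonadditive uncertainty may still have a unique equilibrium.

Section 2 sets up the model. Sections 3 and 4 treat existence and uniqueness, respectively. Section 5 contains the hardness result and the examples, and section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\operatorname{conv}$ for the convex hull. A square matrix, symmetric or not, is called positive (semi)definite if its quadratic form is.

## 2. Preliminaries.

### 2.1. Games with general anticipations.

There are $N\ge2$ leaders. Leader $\nu$ chooses $x^\nu$ from a nonempty compact convex set $X^\nu\subseteq\mathbb R^{n_\nu}$ and pays $(x^\nu)^\top D_\nu y$ to the follower, who chooses $y\in\mathbb R^m$. We call
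$$z^\nu:=D_\nu^\top x^\nu\qquad\text{and}\qquad s:=\sum_{\nu=1}^N z^\nu$$
the *position* of leader $\nu$ and the *aggregate*. The follower receives $s^\top y$, so its response depends on the leaders only through $s$.

**Definition 2.1.** *An anticipation is a mapping $Y$ from $\mathbb R^m$ to the nonempty compact subsets of $\mathbb R^m$ that is continuous in the Hausdorff metric. Its support function is $h(p,s):=\max\{p^\top y\mid y\in Y(s)\}$.*

The function $h$ is jointly continuous, and it is convex and positively homogeneous in $p$. If the response $y(s,v)$ is continuous and the uncertain parameter $v$ ranges over a compact set $V$, then $Y(s)=\{y(s,v)\mid v\in V\}$ is an anticipation.

Leader $\nu$ has an anticipation $Y_\nu$ with support function $h_\nu$, and minimizes over $X^\nu$ the worst cost
$$\frac12(x^\nu)^\top H_\nu x^\nu+\sum_{\nu'\ne\nu}(x^\nu)^\top E_{\nu\nu'}x^{\nu'}+\max_{u\in U^\nu}u^\top x^\nu+h_\nu(z^\nu,s).\tag{2.1}$$
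Here $H_\nu$ is symmetric and $U^\nu$ is nonempty and compact. A Nash equilibrium of (2.1) is a robust L/F Nash equilibrium, or simply an *equilibrium*.

By *leader data* we mean any choice of $n_\nu,X^\nu,H_\nu,E_{\nu\nu'},D_\nu,U^\nu$ for which the matrix $\mathcal J$ with diagonal blocks $H_\nu$ and off-diagonal blocks $E_{\nu\nu'}$ is positive definite. This is the hypothesis of [11, Theorem 4.3]. The data are *uncoupled* if all $E_{\nu\nu'}$ vanish.

**Definition 2.2.** *The tuple $(Y_1,\dots,Y_N)$ has the uniqueness property if (2.1) has exactly one equilibrium for all leader data. It has the uncoupled uniqueness property if this holds for all uncoupled leader data.*

Three conventions simplify our constructions. A singleton $U^\nu$ supplies any linear cost. A position may be an affine function of $x^\nu$, since we can append a coordinate fixed at $1$, with diagonal entry $1$ in $H_\nu$. Finally, a leader may be *frozen* at any position by taking $X^\nu$ to be a singleton.

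### 2.2. Additive anticipations.

**Definition 2.3.** *An anticipation is additive if $\operatorname{conv}Y(s)=Ms+C$ for all $s$, where $M$ is a matrix and $C$ is a compact convex set. A tuple of anticipations is consistent if $\bigcap_\nu\operatorname{conv}Y_\nu(s)\neq\emptyset$ for all $s$.*

Consistency holds, for instance, when no leader rules out the true response.

In [11], the follower anticipated by leader $\nu$ solves
$$\underset{y}{\text{minimize}}\ \ \tfrac12y^\top By+(c+v)^\top y-s^\top y\quad\text{subject to}\ \ Ay+a=0,\tag{2.2}$$
where $B$ is symmetric positive definite, $A$ has full row rank, and $v\in V^\nu$. The true follower has $v=0$. The solution is $M_0(s-v)+y_0$, where $y_0$ is a fixed feasible point, $M_0=B^{-1/2}PB^{-1/2}$, and $P$ is the orthogonal projector onto $\ker(AB^{-1/2})$. These anticipations are therefore additive.

**Lemma 2.4.** *An anticipation is additive if and only if $h(p,\cdot)$ is affine for every $p$.*

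*Proof.* Necessity is clear. Conversely, let $h(p,s)=h(p,0)+g(p)^\top s$. For each $s$, the function $p\mapsto g(p)^\top s=\lim_{t\to\infty}h(p,ts)/t$ is convex. Replacing $s$ by $-s$ shows that it is also concave. Since $g(0)=0$, we have $g(p)=M^\top p$ for some $M$. Hence $\operatorname{conv}Y(s)$ and $Ms+\operatorname{conv}Y(0)$ have the same support function. ∎

### 2.3. Two facts about convex functions.

The first fact is a special case of [17, Theorem 24.5].

**Lemma 2.5.** *Let finite convex functions $\psi_j$ converge pointwise to a finite function $\psi$ on an open interval containing $0$. Then their one-sided directional derivatives satisfy $\limsup_j\psi_j'(0;\pm1)\le\psi'(0;\pm1)$. If $\psi$ is differentiable at $0$, then $\psi_j'(0;\pm1)\to\pm\psi'(0)$.*

**Lemma 2.6.** *Let $\psi:[0,1]\to\mathbb R$ be continuous and not convex. Then there are $\varepsilon>0$, $\lambda\in\mathbb R$, and $\tau_-<\tau_0<\tau_+$ such that $g(\tau):=\psi(\tau)+\varepsilon\tau^2/2-\lambda\tau$ is minimized over $[0,1]$ at $\tau_-$ and $\tau_+$ but not at $\tau_0$.*

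*Proof.* For small $\varepsilon$, the function $\psi+\varepsilon\tau^2/2$ is not convex, so it exceeds its convex envelope at some interior point $\tau_0$. Let $(\tau_-,\tau_+)$ be the maximal interval around $\tau_0$ on which it does so. The envelope is affine on this interval and agrees with the function at its ends. Take $\lambda$ to be its slope. ∎

## 3. Existence of robust L/F Nash equilibrium.

The convexity assumption in the existence theorem of [11] corresponds to the following condition.

*Assumption* 3.1. For every $\nu$ and $w\in\mathbb R^m$, the function $z\mapsto h_\nu(z,z+w)$ is convex.

**Proposition 3.2.**

(a) *An equilibrium exists for all leader data if and only if Assumption 3.1 holds.*

(b) *The uncoupled uniqueness property implies Assumption 3.1.*

(c) *Under Assumption 3.1, $h_\nu(p,\cdot)$ is convex for all $\nu$ and $p$.*

*Proof.* Under Assumption 3.1, each cost (2.1) is continuous and is convex in the leader's own variable. Such a game on nonempty compact convex sets has an equilibrium [18].

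Suppose that the assumption fails, say for leader 1. Then $\psi(\tau):=h_1(z+\tau d,z+\tau d+w)$ is not convex on $[0,1]$ for some $z,d,w$. Let leader 1 choose $\tau\in[0,1]$, with position $z+\tau d$ and with the cost $g$ of Lemma 2.6. Freeze leader 2 at $w$ and the others at $0$. Both $\tau_-$ and $\tau_+$ give equilibria, which proves (b).

Now let leader 2 keep the position $w$ but choose $b\in[-1,1]$ at cost $b^2/2-b(\tau-\tau_0)$, up to a term independent of $b$. Add $\tau b$ to the cost of leader 1. The matrix $\left(\begin{smallmatrix}\varepsilon&1\\-1&1\end{smallmatrix}\right)$ is positive definite, and any equilibrium has $b=\tau-\tau_0$. If $b\ge0$, leader 1 strictly prefers $\tau_-$ to $\tau$. If $b<0$, it strictly prefers $\tau_+$. Thus no equilibrium exists, which completes (a).

For (c), take $w=-tp$ in Assumption 3.1. The functions $s\mapsto h_\nu(tp+s,s)/t=h_\nu(p+s/t,s)$ are convex, and they converge to $h_\nu(p,\cdot)$ as $t\to\infty$. ∎

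## 4. Converse results for uniqueness.

### 4.1. A two-point test.

Suppose that Assumption 3.1 holds. For a profile $z=(z^1,\dots,z^N)$ of positions, put $c_\nu(z):=h_\nu(z^\nu,\sum_{\nu'}z^{\nu'})$. Let $c_\nu'(z;d)$ be its one-sided derivative when $z^\nu$ alone moves in direction $d$. For two profiles $z,\hat z$, define
$$\Delta_\nu:=c_\nu'(z;\hat z^\nu-z^\nu)+c_\nu'(\hat z;z^\nu-\hat z^\nu).$$
This number depends only on $z^\nu$, $\hat z^\nu$, and the two aggregates $s,\hat s$. It vanishes if $z^\nu=\hat z^\nu$.

The sufficiency part of (a) below is the usual monotonicity argument [11, 18]. The necessity part is analogous to converse passivity theorems in control [13].

**Lemma 4.1.** *Let Assumption 3.1 hold.*

(a) *The uniqueness property holds if and only if $\sum_\nu\Delta_\nu\le0$ for all $z,\hat z$.*

(b) *If $z\ne\hat z$ and $\Delta_\nu>0$ for every $\nu$ with $z^\nu\ne\hat z^\nu$, then the uncoupled uniqueness property fails.*

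*Proof.* Let $x,\hat x$ be equilibria. The derivative of each leader's cost at either equilibrium, in the direction of its strategy in the other, is nonnegative. Add these $2N$ inequalities. The $U^\nu$-terms contribute at most zero, being convex functions of $x^\nu$ alone. Hence
$$(\hat x-x)^\top\mathcal J(\hat x-x)\le\sum_\nu\Delta_\nu.\tag{4.1}$$
Together with Proposition 3.2(a), this proves sufficiency in (a).

Next fix $z,\hat z$ and put $d^\nu:=\hat z^\nu-z^\nu$. Let leader $\nu$ choose $\tau_\nu\in[0,1]$, with position $z^\nu+\tau_\nu d^\nu$ and linear cost $-c_\nu'(z;d^\nu)\tau_\nu$. At $\tau=0$, the right derivative of its cost is zero. At $\tau=\mathbf 1$, the left derivative is $(\mathcal J\mathbf 1)_\nu-\Delta_\nu$. By convexity, both points are equilibria if $\mathcal J$ is positive definite and $\mathcal J\mathbf 1=\Delta:=(\Delta_\nu)_\nu$.

If $\delta:=\frac1N\sum_\nu\Delta_\nu>0$, such a matrix is
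$$\mathcal J=\delta I+\frac1N\left(\Delta\mathbf 1^\top-\mathbf 1\Delta^\top\right).$$
This completes (a). For (b), freeze the leaders with $d^\nu=0$ and take $\mathcal J=\operatorname{diag}(\Delta_\nu)$ for the rest. ∎

A leader with a large position is sensitive to the curvature of its anticipation, as the next lemma shows.

**Lemma 4.2.** *Let Assumption 3.1 hold, and let $f:=h_\nu(p,\cdot)$ be differentiable at $s$ and $\hat s$. Suppose that $z^\nu=tp+e$ and $\hat z^\nu=tp+\hat e$, while the aggregates stay equal to $s$ and $\hat s$. Then*
$$\lim_{t\to\infty}\Delta_\nu/t=(\nabla f(s)-\nabla f(\hat s))^\top(\hat e-e).$$

*Proof.* Put $d:=\hat e-e$. The convex functions $\tau\mapsto h_\nu(tp+e+\tau d,s+\tau d)/t$ converge pointwise to $f(s+\tau d)$. By Lemma 2.5, $c_\nu'(z;d)/t\to\nabla f(s)^\top d$. Likewise, $c_\nu'(\hat z;-d)/t\to-\nabla f(\hat s)^\top d$. ∎

We shall use repeatedly that a locally Lipschitz function on $\mathbb R^m$, in particular a finite convex one, is differentiable almost everywhere, and is affine if its gradient is constant almost everywhere.

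### 4.2. Three or more leaders.

**Theorem 4.3.** *Let $N\ge3$. The uniqueness property implies that every $Y_\nu$ is additive. A consistent tuple has the uniqueness property if and only if*
$$\operatorname{conv}Y_\nu(s)=Ms+C_\nu\qquad\text{for all }s\text{ and }\nu,\tag{4.2}$$
*with one positive semidefinite matrix $M$ and compact convex sets $C_\nu$.*

*Proof.* Assume the uniqueness property. By Proposition 3.2, Assumption 3.1 holds and $f:=h_1(p,\cdot)$ is convex for each $p$. Let $s,\hat s$ be points of differentiability of $f$. For $e\in\mathbb R^m$, consider
$$z=(tp,\ 0,\ s-tp,\ 0,\dots,0),\qquad \hat z=(tp+\hat s-s-e,\ e,\ s-tp,\ 0,\dots,0).\tag{4.3}$$
The aggregates are $s$ and $\hat s$. Moreover, $\Delta_2$ is independent of $t$, $\Delta_\nu=0$ for $\nu\ge3$, and by Lemma 4.2,
$$\lim_{t\to\infty}\Delta_1/t=(\nabla f(s)-\nabla f(\hat s))^\top(\hat s-s-e).\tag{4.4}$$
By Lemma 4.1(a), this limit is nonpositive for every $e$. Thus $\nabla f(s)=\nabla f(\hat s)$, and $f$ is affine. By Lemma 2.4 and relabeling, $\operatorname{conv}Y_\nu(s)=M_\nu s+C_\nu$ for each $\nu$.

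Consistency makes $(M_\nu-M_{\nu'})s$ bounded in $s$, so all $M_\nu$ equal one matrix $M$. The function $h_1(\tau p,\tau p)=\tau^2p^\top Mp+\tau h_1(p,0)$ is convex for $\tau\ge0$, so $p^\top Mp\ge0$.

Conversely, (4.2) gives $c_\nu(z)=(z^\nu)^\top Ms+h_\nu(z^\nu,0)$. Assumption 3.1 holds, and with $d^\nu=\hat z^\nu-z^\nu$ and $d=\sum_\nu d^\nu$,
$$\sum_\nu\Delta_\nu\le-d^\top Md-\sum_\nu(d^\nu)^\top Md^\nu\le0.$$
Lemma 4.1(a) applies. ∎

**Corollary 4.4.** *Let $N\ge3$. Suppose that every $Y_\nu(s)$ lies in $\{y\mid Ay+a=0\}$ and contains the true response $M_0s+y_0$ of (2.2). If the uniqueness property holds, then there are compact convex sets $V^\nu$ such that $\operatorname{conv}Y_\nu(s)$ is exactly the set of solutions of (2.2) for $v\in V^\nu$.*

*Proof.* We have $M_0s+y_0\in Ms+C_\nu$ for all $s$, so $M=M_0$. Also $C_\nu-y_0\subseteq\ker A$, and $M_0B$ is the identity on $\ker A$. Take $V^\nu:=-B(C_\nu-y_0)$. ∎

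The profiles (4.3) contain large positions. Many small positions can serve the same purpose.

**Theorem 4.5.** *Fix $R>0$ and an anticipation $Y$ common to all leaders. The equilibrium exists and is unique for every $N$ and all leader data with $\|D_\nu^\top x^\nu\|\le R$ on $X^\nu$ if and only if $Y$ is additive with $M$ positive semidefinite.*

*Proof.* Sufficiency was shown above, by an argument valid for every $N$. For necessity, note that sufficiently many frozen leaders can supply any total position $w$. The proof of Proposition 3.2(b) therefore shows that $h(z,z+w)$ is convex on $\|z\|\le R$ for each $w$. The construction in Lemma 4.1(a) then gives $\sum_\nu\Delta_\nu\le0$ for all profiles with positions in the open ball.

These convex functions are locally bounded jointly in $(z,w)$. Hence they are locally Lipschitz in the open ball, locally uniformly in $w$. Also, $h(\cdot,s)$ is Lipschitz, locally uniformly in $s$. The identity
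$$h(p,s+d)-h(p,s)=[h(p,s+d)-h(p+d,s+d)]+[h(p+d,s+d)-h(p,s)]$$
now shows that $h$ is locally Lipschitz where $\|p\|<R$. By the theorems of Rademacher and Fubini, for almost every such $p$, it is differentiable at $(p,s)$ for almost every $s$.

Fix two such points $(p,s)$ and $(p,\hat s)$. By homogeneity, at position $\lambda p$ with $\lambda>0$ and aggregate $s$, the gradient of $c_\nu$ in $z^\nu$ is $\nabla_ph(p,s)+\lambda\nabla_sh(p,s)$. The same holds at $\hat s$. Form two profiles from four groups of leaders:

- $K$ leaders move from $p$ to $p+\varepsilon d$;
- $K$ leaders move from $p/2$ to $p/2-\varepsilon d$;
- a fixed number $K_0>\|\hat s-s\|/R$ of leaders move from $0$ to $(\hat s-s)/K_0$;
- further leaders, who do not move, make the first aggregate equal to $s$.

The second aggregate is then $\hat s$. By Lemma 2.5, a pair of leaders from the first two groups contributes
$$\frac\varepsilon2\left(\nabla_sh(p,s)-\nabla_sh(p,\hat s)\right)^\top d+o(\varepsilon)$$
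to $\sum_\nu\Delta_\nu$. Neither this contribution nor that of the third group depends on $K$. If the two gradients differed, we could choose $d$ and $\varepsilon$ to make the display positive, and a large $K$ would give a contradiction.

Hence $h(p,\cdot)$ is affine for almost every $p$ in the ball, and for all $p$ by continuity and homogeneity. Lemma 2.4 gives additivity. Convexity of $h(\tau p,\tau p)$ for small $\tau\ge0$ gives $p^\top Mp\ge0$. ∎

### 4.3. Leaders who interact only through the follower.

So far we have used the freedom to choose the matrices $E_{\nu\nu'}$. Without it, only part (b) of Lemma 4.1 is available, and the dimension of the follower matters.

Call $Y$ a *ridge* anticipation if $\operatorname{conv}Y(s)$ depends on $s$ only through $\xi^\top s$ for some fixed $\xi\in\mathbb R^m$. Every anticipation with $m=1$ is ridge. An anticipation containing the true response of (2.2) is not ridge when $\dim\ker A\ge2$, because $M_0$ then has rank at least two and is unbounded on every hyperplane.

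**Theorem 4.6.** *Let $N\ge3$. Suppose that at least two of the $Y_\nu$ are not ridge, and that for some $L>0$,*
$$\|y\|\le L(1+\|s\|)\qquad\text{for all }\nu,\ s,\text{ and }y\in Y_\nu(s).\tag{4.5}$$
*Then the uncoupled uniqueness property implies that every $Y_\nu$ is additive. For a consistent tuple, it is equivalent to (4.2) with $M$ positive semidefinite.*

Condition (4.5) holds whenever the anticipated followers minimize uniformly strongly convex objectives over closed convex sets, since their responses are then uniformly Lipschitz in $s$.

The proof is a Liouville-type argument, suggested by the rigidity of $\delta$-monotone mappings studied by Kovalev [14]. It does not use the results of that paper.

*Proof.* Every leader has a rival whose anticipation is not ridge. It is thus enough to show that $Y_1$ is additive when $Y_2$ is not ridge. The last assertion then follows as in Theorem 4.3.

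By Proposition 3.2, Assumption 3.1 holds and each $h_\nu(p,\cdot)$ is convex. By (4.5), its subgradients have norm at most $L\|p\|$. Fix $p$ and put $f:=h_1(p,\cdot)$. Let $\Omega$ be the closure of the set of gradients of $f$. This set is compact, and we must show that it is a single point.

*Step 1: a constraint on the gradients.* Let $f$ be differentiable at $s$ and $\hat s$, and consider the profiles (4.3). By homogeneity, $c_2'(z;e)=h_2(e,s)$ and
$$c_2'(\hat z;-e)=\lim_{\tau\downarrow0}\frac{(1-\tau)h_2(e,\hat s-\tau e)-h_2(e,\hat s)}{\tau}\ge-h_2(e,\hat s)-L\|e\|^2.$$
By Lemma 4.1(b), $\Delta_1$ and $\Delta_2$ cannot both be positive. Using (4.4), we obtain
$$h_2(e,s)-h_2(e,\hat s)>L\|e\|^2\ \Longrightarrow\ (\nabla f(s)-\nabla f(\hat s))^\top(s-\hat s+e)\ge0.\tag{4.6}$$

*Step 2: passage to infinity.* Define $h^\infty(e,\omega):=\lim_{t\to\infty}h_2(e,t\omega)/t$. The limit exists and is finite by convexity and (4.5). It is positively homogeneous in $e$, and it is continuous because
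$$|h^\infty(e,\omega)-h^\infty(e',\omega')|\le L\|e\|\,\|\omega-\omega'\|+L\|\omega'\|\,\|e-e'\|.$$
For each $\omega\in\mathbb R^m$, choose $t_j\to\infty$ and points $s_j$ of differentiability of $f$ such that $\|s_j-t_j\omega\|\le1$ and $\nabla f(s_j)$ converges. Denote the limit by $\alpha(\omega)\in\Omega$.

Suppose that $h^\infty(e,\omega)>L\|e\|^2$, and fix a point $\hat s$ of differentiability. Since
$$h_2(t_je,s_j)-h_2(t_je,\hat s)=t_j^2\left(h^\infty(e,\omega)+o(1)\right),$$
we may apply (4.6) to $t_je$, $s_j$, and $\hat s$ for large $j$. Divide its conclusion by $t_j$ and let $j\to\infty$. As $\hat s$ was arbitrary,
$$h^\infty(e,\omega)>L\|e\|^2\ \Longrightarrow\ (\alpha(\omega)-b)^\top(\omega+e)\ge0\quad\text{for all }b\in\Omega.\tag{4.7}$$

*Step 3: local constancy.* Let $G:=\{\omega\mid h^\infty(e,\omega)>0\text{ for some }e\}$. For $\omega\in G$, homogeneity shows that the open set
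$$O(\omega):=\{g\mid h^\infty(g-\omega,\omega)>L\|g-\omega\|^2\}$$
contains points arbitrarily close to $\omega$. By (4.7), $\alpha(\omega)$ maximizes $b\mapsto g^\top b$ over $\Omega$ for every $g\in O(\omega)$. In the limit, it also does so for $g=\omega$.

For $g\in O(\omega)$ the maximizer is unique. Indeed, a second maximizer $b$ would be strictly better than $\alpha(\omega)$ for the vector $g+\varepsilon(b-\alpha(\omega))$, which lies in $O(\omega)$ for small $\varepsilon>0$. By continuity of $h^\infty$, the same $g$ belongs to $O(\omega')$ for all $\omega'$ near $\omega$. Hence $\alpha(\omega')=\alpha(\omega)$, and $\alpha$ is locally constant on $G$.

*Step 4: connectedness.* If all subgradients of all functions $h_2(e,\cdot)$ lay on one line through the origin, $Y_2$ would be ridge. So there are linearly independent $\xi_1,\xi_2$, with $\xi_i$ a subgradient of some $h_2(e_i,\cdot)$. Then $h^\infty(e_i,\omega)\ge\xi_i^\top\omega$, and $G$ contains both half-spaces $\{\omega\mid\xi_i^\top\omega>0\}$.

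These half-spaces intersect, so $\alpha$ takes a single value $\bar\alpha$ on their union. For $b\in\Omega$, Step 3 gives $(\bar\alpha-b)^\top\omega\ge0$ on both. Thus $\bar\alpha-b$ is a multiple of both $\xi_1$ and $\xi_2$, and so $b=\bar\alpha$. Therefore $f$ is affine, and Lemma 2.4 completes the proof. ∎

### 4.4. Two leaders.

With two leaders and a fixed aggregate, a large position of one leader forces a large opposite position of the other. This weakens the conclusion.

**Theorem 4.7.** *Let $N=2$, and let the uniqueness property hold. Then, for every $p$, the functions $h_1(p,\cdot)$ and $h_2(-p,\cdot)$ are convex and differentiable, and their difference is affine.*

*Proof.* By Proposition 3.2, $f:=h_1(p,\cdot)$ and $g:=h_2(-p,\cdot)$ are convex. At common points of differentiability $s,\hat s$, take $z=(tp,s-tp)$ and $\hat z=(tp+e,\hat s-tp-e)$. Lemmas 4.1(a) and 4.2 give
$$(\nabla f(s)-\nabla f(\hat s))^\top e+(\nabla g(s)-\nabla g(\hat s))^\top(\hat s-s-e)\le0$$
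for all $e$. Hence $\nabla(f-g)$ is constant almost everywhere, and $f-g$ is affine.

Suppose that $f$ is not differentiable at some $s$. Then $\kappa:=f'(s;d)+f'(s;-d)>0$ for a unit vector $d$. Let $K$ bound the norms of the elements of $Y_1(s')$ for $\|s'-s\|\le1$, so that $|h_1(tp+e,s')-tf(s')|\le K\|e\|$ there. For $0<\varepsilon\le1$, take
$$z=(tp,\ s-tp),\qquad\hat z=(tp+\varepsilon d,\ s-tp-2\varepsilon d).$$
Then $c_1'(z;d)\ge tf'(s;d)-K$, and by convexity,
$$c_1'(\hat z;-d)\ge\frac{h_1(tp+\varepsilon d,s-\varepsilon d)-h_1(tp+2\varepsilon d,s)}{\varepsilon}\ge tf'(s;-d)-3K.$$
Thus $\Delta_1\ge\varepsilon(t\kappa-4K)$. Fix $t>4K/\kappa$. By Lemma 2.5,
$$\Delta_2\ge2\varepsilon\left[c_2'(z;-d)-c_2'(\hat z;-d)\right]\ge-o(\varepsilon).$$
For small $\varepsilon$, this contradicts Lemma 4.1(a). So $f$, and hence $g$, is differentiable. ∎

*Remark* 4.1. Suppose that each leader considers finitely many strictly convex quadratic programs with polyhedral constraints. Then $h_\nu(p,\cdot)$ is piecewise affine, so it is differentiable only if it is affine. For such anticipations, additivity is necessary even with two leaders.

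## 5. Computation and examples.

Under (4.2) with $M$ positive semidefinite, the equilibrium conditions consist of a strongly monotone affine mapping plus subdifferentials of convex functions of the individual strategies. The forward-backward splitting method therefore applies just as in [11, section 5]. We now consider nonadditive anticipations.

Write $Y^k(s_1,\dots,s_k):=Y(s_1)\times\dots\times Y(s_k)$. This describes $k$ independent copies of the follower, and its support function is the sum of those of the copies. A *1-equilibrium* is a profile at which no leader can lower its cost by more than $1$.

We use the Pure-Circuit problem, which Deligkas et al. [5] proved PPAD-complete. An instance has $n$ nodes, each an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
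- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Our reduction obtains one-way influence by pairing a large position with a small one. The same asymmetry is exploited in [6] for particular polynomial demands.

**Theorem 5.1.** *Fix a nonadditive anticipation $Y$ satisfying Assumption 3.1. Given $k$ and rational leader data for three leaders with common anticipation $Y^k$, finding a 1-equilibrium is PPAD-hard. This holds even if $\mathcal J=I$, the $U^\nu$ are singletons, and the $X^\nu$ are boxes, with some coordinates fixed.*

*Proof.* Given a Pure-Circuit instance, associate with each node $i$ an affine function $\ell_i$ on $[0,1]^n$. For the output of a NOR gate with inputs $u,v$, use $2-3(b_u+b_v)$. For the outputs of a PURIFY gate with input $u$, use $3b_u-\frac12$ and $3b_u-\frac32$. Let $\Pi$ be the projection onto $[0,1]$, and suppose that
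$$|b_i-\Pi(\ell_i(b))|\le\tfrac1{10}\qquad\text{for all }i.\tag{5.1}$$
Read $b_i\le\frac1{10}$ as $0$, $b_i\ge\frac9{10}$ as $1$, and other values as $\bot$. Substitution verifies the rules for inputs in $\{0,1\}$. In addition, the first output of a PURIFY gate reads $1$ if $b_u\ge\frac12$, and the second reads $0$ if $b_u\le\frac12$. It therefore suffices to enforce (5.1).

Put $\eta:=1/20$. By Lemma 2.4 and Proposition 3.2(c), some $h(p,\cdot)$ is convex and not affine. By continuity, there are rational $p,s_0,d$ with
$$h(p,s_0-\eta d)+h(p,s_0+\eta d)>2h(p,s_0).$$
Choose a rational $\lambda$ so that $\phi(\tau):=h(p,s_0+\tau d)-\lambda\tau$ satisfies $\phi(\pm\eta)\ge\phi(0)+\gamma$ for some $\gamma>0$. By convexity, moving any $\tau$ with $|\tau|\ge\eta$ a distance $\eta$ toward zero lowers $\phi$ by at least $\gamma$. All these constants depend only on $Y$.

Take $k=2n$. Leader 1 chooses $a\in[0,1]^n$, leader 2 chooses $b\in[0,1]^n$, and leader 3 is frozen. Each node $i$ receives two copies of the follower, with the following positions.

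| Copy | Leader 1 | Leader 2 | Leader 3 |
|---|---|---|---|
| $(i,1)$ | $tp+a_id$ | $-\ell_i(b)d$ | $s_0-tp$ |
| $(i,2)$ | $-a_id$ | $tp+b_id$ | $s_0-tp$ |

Let $\mathcal J=I$, and give leaders 1 and 2 the linear costs $-t\lambda\mathbf 1^\top a$ and $-t\lambda\mathbf 1^\top b$. Every aggregate has the form $s_0+\tau d$ with $|\tau|\le5$, and $Y$ is bounded on this segment. Up to terms outside their own control, the costs of leaders 1 and 2 are therefore within $Kn$ of
$$t\sum_i\phi(a_i-\ell_i(b))\qquad\text{and}\qquad t\sum_i\phi(b_i-a_i),$$
respectively. Here $K$ is independent of $t$ and of the instance. Choose an integer $t=O(n)$ with $t\gamma>2Kn+1$.

Consider a 1-equilibrium. If $a_i>\Pi(\ell_i(b))+\eta$, then $a_i-\eta\ge0$ and $a_i-\ell_i(b)>\eta$. Lowering $a_i$ by $\eta$ would save at least $t\gamma-2Kn>1$, which is impossible. The opposite inequality is excluded in the same way, so $|a_i-\Pi(\ell_i(b))|\le\eta$. Similarly, $|b_i-a_i|\le\eta$. This gives (5.1), and the reduction takes polynomial time. ∎

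The next example shows that the restrictions on the number of leaders and on ridge anticipations in section 4 cannot be removed.

*Example* 5.1. Fix $\sigma>0$ and $0<\rho\le3/4$. Every leader anticipates that the follower minimizes
$$\tfrac12(y-\sigma v)^\top(I+\rho S)^{-1}(y-\sigma v)-s^\top y$$
over $\mathbb R^m$, where $S$ is symmetric and $\|S\|^2+\|v\|^2\le1$. The response is $s+\rho Ss+\sigma v$. A reflection can send $s$ in any direction, so $Y(s)$ is the ball with center $s$ and radius $r(s):=\sqrt{\sigma^2+\rho^2\|s\|^2}$. Hence
$$h(p,s)=p^\top s+\|p\|\,r(s).$$
The limiting case $\rho=0$ is the Euclidean model of [11] for an unconstrained follower with $B=I$. For $\rho>0$, the anticipation is not additive. It satisfies (4.5), and it is not ridge if $m\ge2$.

**Proposition 5.2.** *The anticipation of Example 5.1 satisfies Assumption 3.1. Moreover,*

(a) *the uniqueness property holds if and only if $N=2$;*

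(b) *the uncoupled uniqueness property holds if and only if $N=2$ or $m=1$.*

*Proof.* The necessity statements follow from Theorems 4.3 and 4.6.

Let $N=2$. Temporarily replace $\|p\|$ by $\beta(p):=\sqrt{\varepsilon^2+\|p\|^2}$, which is even, convex, and 1-Lipschitz. Write $\beta_\nu:=\beta(z^\nu)$ and $W:=\nabla^2r(s)$. Then $W$ is positive semidefinite, $\|\nabla r\|\le\rho$, and $\|s\|\,\|W\|\le\rho$. The gradient of $c_\nu$ in $z^\nu$ is
$$F_\nu=s+z^\nu+r\nabla\beta_\nu+\beta_\nu\nabla r.$$
For a direction $(d_1,d_2)$, put $d:=d_1+d_2$, $T:=\|d_1\|^2+\|d_2\|^2$, and $Q:=T+\|d\|^2$. Dropping the nonnegative terms that contain $\nabla^2\beta$, we see that the quadratic form of the Jacobian of $(F_1,F_2)$ is at least
$$Q-\rho\sum_\nu\|d_\nu\|\,\|d+d_\nu\|+\sum_\nu\beta_\nu d_\nu^\top Wd.$$
By the Cauchy–Schwarz and arithmetic-geometric mean inequalities, the first sum is at most $\sqrt{T(T+4\|d\|^2)}\le2Q/\sqrt3$.

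For the second sum, suppose that $\beta_1\ge\beta_2$. Because there are only two leaders, $\beta_1-\beta_2=\beta(z^1)-\beta(-z^2)\le\|s\|$. Also $d_1^\top Wd\ge-\frac14d_2^\top Wd_2$ and $Q\ge\frac32\|d_2\|^2$. Hence the second sum equals
$$\beta_2d^\top Wd+(\beta_1-\beta_2)d_1^\top Wd\ge-\frac\rho4\|d_2\|^2\ge-\frac\rho6Q.$$
Since $\frac34\left(\frac2{\sqrt3}+\frac16\right)<1$, the mapping $(F_1,F_2)$ is monotone. In particular, each smoothed $c_\nu$ is convex in $z^\nu$, and letting $\varepsilon\downarrow0$ gives Assumption 3.1.

Monotonicity also passes to the limit. Where $z^\nu\ne0$, the gradients converge. At $z^\nu=0$, the subgradients of $c_\nu$ are $s+r(s)u$ with $\|u\|\le1$. Those with $\|u\|<1$ are limits of smoothed gradients at $z^\nu=\varepsilon u/\sqrt{1-\|u\|^2}$, and these choices can be made for both leaders at once. The remaining subgradients follow by closure. Thus $\Delta_1+\Delta_2\le0$, and Lemma 4.1(a) gives uniqueness.

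Finally, let $m=1$, with any $N$ and uncoupled data. We use the classical comparison of aggregates, as in [16]. The function $y_+(s):=s+r(s)$ is increasing and convex, and $y_-(s):=s-r(s)$ is increasing and concave. The subdifferential of $c_\nu$ in its own position $\zeta$ is
$$\{y_+(s)+\zeta y_+'(s)\}\ \ (\zeta>0),\qquad[y_-(s),y_+(s)]\ \ (\zeta=0),\qquad\{y_-(s)+\zeta y_-'(s)\}\ \ (\zeta<0).$$
Hence $\hat s\ge s$ and $\hat z^\nu\ge z^\nu$ imply $\Delta_\nu\le0$.

Take two equilibria with $\hat s\ge s$. For uncoupled data, (4.1) holds for each leader separately, with $H_\nu$ in place of $\mathcal J$. So $\hat z^\nu\ge z^\nu$ forces $\hat x^\nu=x^\nu$. No position can therefore increase strictly. As $\hat s\ge s$, all positions agree, and then $\hat x=x$. ∎

*Example* 5.2. Take $m=1$, $\sigma=2$, and $\rho=1/2$ in Example 5.1. Leaders 1 and 2 choose $\tau_1,\tau_2\in[0,1]$, with positions $87-2\tau_1$ and $5\tau_2$. Leader 3 is frozen at $-87$. Apart from their payments to the follower, the costs of leaders 1 and 2 are
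$$\tau_1^2+52\tau_1\tau_2+178\tau_1\qquad\text{and}\qquad\tau_2^2-52\tau_1\tau_2-10\tau_2.$$
The corresponding matrix $\mathcal J$ has symmetric part $2I$. For a position $\zeta\ge0$, the marginal payment is $\zeta+2$ at $s=0$ and $1.3\zeta+5.5$ at $s=3$. The derivatives of both leaders' costs vanish at $(0,0)$ and at $(1,1)$, so both points are equilibria. By Proposition 5.2(a), no two-leader game with this anticipation has two equilibria.

## 6. Conclusion.

For three leaders with a common continuous anticipation, exactly one of three cases occurs.

1. Assumption 3.1 fails, and some leader data admit no equilibrium.
2. Assumption 3.1 holds but the anticipation is not additive. Equilibria then exist, uniqueness fails for some data, and computation against independent copies of the follower is PPAD-hard.
3. The anticipation is additive with a positive semidefinite matrix, and the analysis of Hu and Fukushima applies.

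A uniqueness theorem for nonadditive uncertainty must therefore restrict the leader data, for example the signs of the positions, or be confined to two leaders. We leave open an explicit description of all admissible two-leader anticipations, and whether the growth condition in Theorem 4.6 can be removed.

## References

[1] M. Aghassi and D. Bertsimas, *Robust game theory*, Math. Program., 107 (2006), pp. 231–273.

[2] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, *On the uniqueness of equilibrium in atomic splittable routing games*, Math. Oper. Res., 40 (2015), pp. 634–654.

[3] M. Carvalho, G. Dragotto, F. Feijoo, A. Lodi, and S. Sankaranarayanan, *When Nash meets Stackelberg*, arXiv:1910.06452.

[4] G. P. Crespi, D. Radi, and M. Rocca, *Robust games: Theory and application to a Cournot duopoly model*, Decis. Econ. Finance, 40 (2017), pp. 177–198.

[5] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, *Pure-Circuit: Tight inapproximability for PPAD*, J. ACM, 71 (2024).

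[6] M. Hajiaghayi and M. Mahdavi, *Sharp complexity thresholds for network Cournot competition*, arXiv:2611.24931, 2026.

[7] T. Harks, *Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games*, arXiv:2607.17684, 2026.

[8] S. Hayashi, N. Yamashita, and M. Fukushima, *Robust Nash equilibria and second-order cone complementarity problems*, J. Nonlinear Convex Anal., 6 (2005), pp. 283–296.

[9] A. Hori, T. Okuno, and E. H. Fukuda, *A regularized Nikaido–Isoda function approach to multi-leader–follower games*, arXiv:2606.20013, 2026.

[10] M. Hu and M. Fukushima, *Variational inequality formulation of a class of multi-leader-follower games*, J. Optim. Theory Appl., 151 (2011), pp. 455–473.

[11] M. Hu and M. Fukushima, *Existence, uniqueness, and computation of robust Nash equilibria in a class of multi-leader-follower games*, SIAM J. Optim., 23 (2013), pp. 894–916.

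[12] B. M. Kapron and K. Samieefar, *The computational complexity of variational inequalities and applications in game theory*, arXiv:2411.04392, 2024.

[13] S. Z. Khong and A. van der Schaft, *On the converse of the passivity and small-gain theorems for input–output maps*, Automatica, 97 (2018), pp. 58–63.

[14] L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. Lond. Math. Soc., 75 (2007), pp. 391–408.

[15] R. Nishimura, S. Hayashi, and M. Fukushima, *Robust Nash equilibria in N-person non-cooperative games: Uniqueness and reformulations*, Pacific J. Optim., 5 (2009), pp. 237–259.

[16] A. Orda, R. Rom, and N. Shimkin, *Competitive routing in multiuser communication networks*, IEEE/ACM Trans. Networking, 1 (1993), pp. 510–521.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[18] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica, 33 (1965), pp. 520–534.
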